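# The Popularity Ranking in Large Trial-Offer Markets: A Predictability Threshold and the Quality of the Winner

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies trial-offer markets in which $n$ products are displayed in order of past purchases and the social signal has exponent $r\ge 0$. Qualities are drawn independently from an atomless law on $(0,1]$ with a power-law tail at $1$; appeals and tie-breaking do not depend on them. The paper describes the long-run outcome as $n$ grows. When position $k$ has visibility $k^{-\alpha}$, with $0<\alpha\le1$, predictability obeys a zero–one law. If $r+\alpha<1$, the market shares agree asymptotically with those of the quality ranking. If $r+\alpha>1$, they are asymptotically disjoint from every forecast based on the qualities. The paper also determines how good the winning product is. For nonincreasing, nonsummable visibilities with a strictly best first position, its expected quality shortfall has order $1/L$, where $L$ counts the iterations of the cumulative visibility needed to reduce $n$ to at most $2$. If the visibilities also tend to zero, the rescaled shortfall has a Gamma limit that does not depend on $r$. The number $L$ has order $\log\log n$ for $\alpha<1$ and $\log^*n$ for $\alpha=1$, and it is always $O(\log n)$.

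**Keywords.** Social influence, position bias, popularity ranking, predictability, lock-in, counting processes.

## 1 Introduction

Many online markets sort their products by past sales. In a Trial-Offer (T-O) market, where customers sample a product before deciding whether to buy it, this creates two feedback loops. A purchase strengthens the product's social signal, and it may also move the product to a more visible position. The MusicLab experiment of Salganik, Dodds and Watts [15] combined both loops. Independent copies of the same market produced different hits, although success remained correlated with quality.

Later theory showed how other rankings avoid this unpredictability. In the model of Krumme et al. [13], ranking by quality with a linear signal gives the whole market to the best product [17]. Maldonado, Van Hentenryck, Berbeglia and Berbeglia [14] raised the signal to a power $r$ and proved that every static ranking has a unique limit when $0<r<1$. Their simulations found the popularity ranking less predictable and less efficient than the quality ranking.

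Much less is known about the popularity ranking itself. Rank-based processes can have many limits [2, 11], but a list of possible limits does not say which are likely. In particular, it does not say when a large market is predictable or how good its best seller is.

This paper addresses both questions for $n$ products with independent random qualities, under the assumptions of Section 3. The number of customers tends to infinity first, and $n$ afterwards. Let $v_k$ be the visibility of position $k$, with $1=v_1>v_2\ge v_3\ge\cdots>0$ and $\sum_kv_k=\infty$. Let $V$ interpolate the sums $v_1+\dots+v_k$ linearly. The *depth* $L$ of the market is the number of applications of $V$ that reduce $n$ to at most $2$. The contributions are the following.

1. *For $v_k=k^{-\alpha}$ with $0<\alpha\le1$, predictability has a sharp threshold at $r+\alpha=1$* (Theorem 6.2). Below it, the popularity ranking asymptotically reproduces the market shares of the quality ranking without knowing any quality. Above it, two copies of the market with identical qualities give almost all their sales to disjoint sets of products.

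2. *The expected quality of the winner falls short of the maximum by order $1/L$* (Theorem 5.7). When $v_k\to0$, the limit law is explicit and is the same for every $r\ge0$. For uniform qualities, the winner among $n$ products is then asymptotically as good as the best of $L$ products picked at random.

3. *The ranking sorts almost all of the catalogue, but locks in its top early.* For $v_k=k^{-\alpha}$ with $0<\alpha\le 1$ and $r\le1$, the rank correlation between sales and quality tends to one (Theorem 6.1). Yet, with probability tending to one, the winner is settled within $n^{1-\alpha+o(1)}$ purchases, before most products have sold a copy (Theorem 5.6).

The depth grows very slowly. In the following table, $\log^*$ is the iterated logarithm.

| Visibility $v_k$ | Depth $L$ |
|---|---|
| $v_k\to v_\infty>0$ | $(1+o(1))\log n/\log(1/v_\infty)$ |
| $1/\log_2(k+1)$ | $(1+o(1))\log n/\log\log n$ |
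| $k^{-\alpha}$, $0<\alpha<1$ | $\log\log n/\log\frac1{1-\alpha}+O(1)$ |
| $1/k$ | $\log^*n+O(1)$ |

For example, take uniform qualities, a linear signal and $v_k=k^{-1/2}$. The expected long-run fraction of customers who buy nothing is $1/(n+1)$ under the quality ranking. Under the popularity ranking it is $(1+o(1))/\log_2\log n$.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 embeds the market in continuous time. Section 5 analyses the top of the ranking, and Section 6 proves the threshold. Section 7 compares the efficiency of the two rankings, and Section 8 concludes.

## 2 Related Work

Krumme et al. [13] fitted a multinomial logit model with position bias to the MusicLab data. For a linear signal, Abeliuk et al. [1] and Van Hentenryck et al. [17] analysed rankings that use the true qualities. The model studied here is that of Maldonado et al. [14], whose theorems concern static rankings. Zhu, Cheung and Xie [18] extended their convergence theorem to some heterogeneous populations and again studied the popularity ranking by simulation. Their later work [19] lets visibility be a power of market share, rather than a function of position in a sorted list.

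The closest mathematical work is by Analytis, Gelastopoulos and Stojic [2]. They consider processes whose increments depend only on the current ranking, which corresponds to $r=0$. Under a reinforcement condition they prove that the ranking eventually stops changing, and they characterise the rankings that can be terminal. Lemma 3.1 below adapts their pairwise argument and serves only to define the long-run outcome. The subject here is the distribution of that outcome in a large market.

Selection by a power of the rank was used for network growth by Fortunato, Flammini and Menczer [10]. Ciampaglia et al. [7] simulated a market that mixes such selection with selection by quality. They observed premature convergence and found that rank correlation can stay high while average quality suffers. Gaeta et al. [11] studied the equilibria of a model in which users choose the best of several sampled items, and found that misalignments affect the best items first. On the empirical side, van de Rijt [16] argued that social influence is often self-correcting. Theorems 5.6 and 6.1 show that self-correction and lock-in can occur in the same market, in different parts of the list.

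Several ideas in the proofs come from elsewhere. Continuous-time embeddings of urns are due to Athreya and Karlin [3] and to Rubin (see [8]). They usually make the competitors independent, as in the leadership results of Iyer [12], but this independence is lost under the popularity ranking. We use instead the conditional independence of the qualities given the sales history. A Bayesian reading of market shares also appears in Ban and Linial [5]. The level-by-level estimates of Section 5.1 are in the spirit of the layered induction of Azar et al. [4].

## 3 The Trial-Offer Model

The market has $n$ products and a fixed signal exponent $r\ge0$. Three assumptions hold throughout.

1. The *visibilities* form a fixed sequence $1=v_1>v_2\ge v_3\ge\cdots>0$ with $\sum_kv_k=\infty$. The market uses its first $n$ terms.
2. The *appeals* $a_i$ are deterministic and lie in $[a,1]$ for a fixed $a>0$.
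3. The *qualities* $q_i$ are independent with a fixed atomless law $\mu$ on $(0,1]$. For some $c_0,\beta>0$, we have $\mu([1-x,1])\sim c_0x^\beta$ as $x\downarrow0$.

Uniform qualities have $\beta=1$.

Let $d_i$ be the number of purchases of product $i$, initially zero, and let $\sigma(i)$ be its position. The *popularity ranking* has $\sigma(i)<\sigma(j)$ whenever $d_i>d_j$. Ties are broken by any deterministic rule that depends only on the appeals and the sequence of past purchases. Sorting by $a_i+d_i$, as in [14], is one example. The *quality ranking* $\sigma^*$ sorts by decreasing quality.

A customer tries product $i$ with probability proportional to $v_{\sigma(i)}(a_i+d_i)^r$ and then buys it with probability $q_i$. Nothing changes between purchases. Hence, as in [14, Lemma 3.1], the next purchase is product $i$ with probability

$$
p_i=\frac{q_iv_{\sigma(i)}(a_i+d_i)^r}{\sum_jq_jv_{\sigma(j)}(a_j+d_j)^r}.\tag{1}
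$$

The next lemma, proved in the Appendix, describes a market of fixed size. For $r<1$, put $\gamma=1/(1-r)$.

**Lemma 3.1.** *Under the popularity ranking, the market shares $d_i/\sum_jd_j$ converge almost surely to a vector $\phi$, and the following hold almost surely.*

1. *If $r\le1$, the ranking is eventually a constant permutation $\sigma$. The quality $Q_k$ of its $k$-th product satisfies $Q_kv_k\ge Q_{k+1}v_{k+1}$ for $k<n$.*
2. *If $r<1$, then $\phi_i$ is proportional to $(q_iv_{\sigma(i)})^\gamma$.*
3. *If $r\ge1$, one product eventually keeps the first position, and its limiting share is $1$.*

For every $r$, the product that ends in first position is the *winner*, and $Q_1$ denotes its quality. Under the quality ranking, the limiting shares $\phi^*_i$ are proportional to $(q_iv_{\sigma^*(i)})^\gamma$ when $r<1$ [14], and the best product has share $1$ when $r=1$ [17].

Let $V:[0,\infty)\to[0,\infty)$ be the piecewise linear function with $V(0)=0$ and $V(k)=v_1+\dots+v_k$. It is increasing and concave, and $V(x)\le x$.

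**Definition 3.2.** Put $n_0=n$ and $n_{j+1}=V(n_j)$. The *depth* of the market is $L=\min\{j:n_j\le2\}$.

The slope of $V$ beyond $1$ is at most $v_2$, so

$$
0\le n_{j+1}-1\le v_2(n_j-1).\tag{2}
$$

Thus $L=O(\log n)$. Since $V$ is unbounded, $L\to\infty$ with $n$. The Appendix derives the table of Section 1.

**Definition 3.3.** A *forecast* is a random probability vector $\psi$ on the products that is conditionally independent of the purchase sequence given the qualities.

A forecast may use every parameter of the market. Examples are $\phi^*$, the point mass on the best product, and the limiting shares of a second copy of the market with the same qualities and independent customers.

Constants $c,C>0$ may change from line to line. They may depend on $v,a,r,\mu$ and on parameters fixed in a statement or proof. They never depend on $n$, the individual appeals, the tie-breaking rule or the forecast.

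## 4 Trial-Offer Markets as Counting Processes

Let $M_k$ be the $k$-th largest purchase count and $N_j$ the number of products with at least $j$ purchases. Run the market in continuous time, with product $i$ purchased at intensity $q_iw_i(t)$, where

$$
w_i=\frac{v_{\sigma(i)}(a_i+d_i)^r}{Z}.
$$

The common divisor $Z$ affects the times of the purchases but not their sequence, which has the law (1). Unless stated otherwise we use the *basic clock* $Z=(1+M_1)^r$. Then $w_i\le v_{\sigma(i)}\le1$, and the *exposure* $W_i(t)=\int_0^tw_i$ is at most $t$.

We use standard facts about intensities from [6]. In particular, if a counting process $X$ starts at zero and has intensity $\rho$, then

$$
\exp\Big(zX(t)-(e^z-1)\int_0^t\rho\Big)\tag{3}
$$

is a supermartingale for every real $z$.

**Lemma 4.1.** *Suppose $\rho\le1$, $0<\varepsilon\le1$ and $x\ge0$. For either sign,*

$$
\mathbb P\Big(\exists t:\ \pm\Big(X(t)-\int_0^t\rho\Big)\ge\varepsilon t+x\Big)\le e^{-\varepsilon x}.
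$$

*The same bound holds conditionally for the increments between two stopping times.*

*Proof.* Apply the maximal inequality to (3) with $z=\pm\varepsilon$, using $e^z-1-z\le z^2$ for $|z|\le1$. ∎

Let $\mathcal F_t$ be generated by the purchases up to time $t$ and their times, and let $\mathcal G_t$ also contain the qualities. For $g\ge0$, let $\mu_g$ be the probability measure proportional to $q^g\mu(dq)$. We write $\preceq$ for stochastic order.

**Lemma 4.2.** *Under the basic clock, the qualities are conditionally independent given $\mathcal F_t$. The conditional law $\pi_{i,t}$ of $q_i$ is proportional to $q^{d_i(t)}e^{-qW_i(t)}\mu(dq)$. Moreover:*

1. *if $d_i(t)\ge t$, then $\mu_{d_i(t)-t}\preceq\pi_{i,t}\preceq\mu_{d_i(t)}$;*
2. *if $d_i(t)\ge t-1$, then $\pi_{i,t}$ has mean at least $q_*:=e^{-1}\int q\,\mu(dq)$.*

*Proof.* The weights $w_i$ depend only on the observed history. Its likelihood is therefore $\prod_iq_i^{d_i(t)}e^{-q_iW_i(t)}$ times a factor free of the qualities, and Bayes' rule gives the first claim.

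Reweighting a law by a nondecreasing function increases it stochastically. For item 1, the function $e^{-qW_i}$ is nonincreasing, while $q^te^{-qW_i}$ is nondecreasing on $(0,1]$ because $W_i\le t$. For item 2, the function $q^{d_i}e^{-q(W_i-1)}$ is nondecreasing. Hence $\pi_{i,t}$ dominates the law proportional to $e^{-q}\mu(dq)$, whose mean is at least $q_*$. ∎

Relative to $(\mathcal F_t)$, the intensity of product $i$ is $w_i(t)$ times the mean of $\pi_{i,t-}$. This is the usual rule for passing to a smaller filtration [6].

**Lemma 4.3.** *If $q$ has law $\mu_g$ and $g\to\infty$, then $g(1-q)$ converges in law to the Gamma distribution with shape $\beta$ and scale $1$, and its mean tends to $\beta$. Moreover, $\mu_g(q<1-\varepsilon)\le Ce^{-\varepsilon g/2}$.*

This is a standard Abelian computation (cf. [9, Section XIII.5]), included in the Appendix.

## 5 The Top of the Popularity Ranking

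The idea is as follows. If $x$ products have at least $j$ purchases, they fill the first $x$ positions and have total visibility $V(x)$. Roughly $V(x)$ of them therefore reach $j+1$ purchases in a short time. The market acts like an elimination tournament with $L$ rounds, and each round reweights the law of a survivor's quality by the factor $q$. The main work is to show that the survivors are never overtaken, although many better products remain below them.

### 5.1 The Number of Products at Each Level

**Lemma 5.1.** *Fix $\lambda>0$ and an integer $h\ge 1$. Put $u_0=n$ and $u_{j+1}=V(u_j)/\lambda$. Consider a nonexplosive clock for which $w_i\le v_{\sigma(i)}$ whenever $d_i<h$. Then $\mathbb EN_h(t)\le u_he^{\lambda t}$ for all $t$.*

*Proof.* For $j<h$, the products with exactly $j$ purchases lie in the first $N_j$ positions. So $N_{j+1}$ has intensity at most $V(N_j)$. Put $U_j=\int_0^\infty\lambda e^{-\lambda t}\,\mathbb EN_j(t)\,dt$. Fubini's theorem and Jensen's inequality give

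$$
U_{j+1}\le\int_0^\infty e^{-\lambda t}\,\mathbb EV(N_j(t))\,dt\le V(U_j)/\lambda .
$$

Since $U_0=n$, we get $U_h\le u_h$. Finally, $N_h$ is nondecreasing, so $U_h\ge e^{-\lambda t}\,\mathbb EN_h(t)$. ∎

**Lemma 5.2.** *Fix $0<\tau\le1$ and put $\kappa=\frac{q_*\tau}{4}\left(\frac a{4e}\right)^r$. Let $K,\ell\ge1$ be integers with $m:=\kappa^\ell n_\ell\ge K$. Then*

$$
\mathbb P\big(M_K(\tau\ell)<\ell\ \text{ and }\ M_1(\tau\ell)\le3\ell\big)\le\ell e^{-m/2}.
$$

*Proof.* For $0\le j<\ell$, define

$$
b_j=q_*\Big(\frac{a+j}{4\ell}\Big)^r\le1,\qquad m_0=n,\qquad m_{j+1}=\frac{b_j\tau}4V(m_j).
$$

Concavity gives $V(bx)\ge bV(x)$ for $0\le b\le1$. Also $\prod_{j<\ell}(a+j)\ge a^\ell\ell!\ge(a\ell/e)^\ell$. Hence

$$
m_0\ge m_1\ge\dots\ge m_\ell\ge n_\ell\prod_{j<\ell}\frac{b_j\tau}4\ge m.
$$

On the event in the statement, $N_\ell(\tau\ell)<m_\ell$. So some $j<\ell$ satisfies

$$
N_j(j\tau)\ge m_j,\qquad N_{j+1}((j+1)\tau)<m_{j+1},\qquad M_1((j+1)\tau)\le3\ell.\tag{4}
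$$

Suppose (4) holds. Throughout $(j\tau,(j+1)\tau]$, the products with exactly $j$ purchases have total visibility

$$
V(N_j)-V(N_{j+1})\ge V(m_j)-m_{j+1}\ge\tfrac34V(m_j).
$$

Their conditional mean qualities are at least $q_*$ by Lemma 4.2, and $Z\le(4\ell)^r$. The $\mathcal F$-intensity of $N_{j+1}$ is thus at least $\frac34b_jV(m_j)$. Its integral over the interval is at least $3m_{j+1}$, while $N_{j+1}$ makes fewer than $m_{j+1}$ jumps. By (3) with $z=-1$, event (4) has probability at most

$$
\exp\big(m_{j+1}-3(1-e^{-1})m_{j+1}\big)\le e^{-m/2}.
$$

Summing over $j$ completes the proof. ∎

Call an integer $K\ge1$ *admissible* if either $K=1$, or else $r\le1$, $v_k\to0$ and $v_1>\dots>v_{K+1}$. Fix an admissible $K$ and set

$$
\delta=\min_{k\le K}(v_k-v_{k+1}),\qquad\varepsilon=\frac{\delta}{32K},\qquad\lambda=\frac{\varepsilon^2}4.
$$

We choose a time $T$, a step $\tau$ and two levels $\ell\le h$ as follows.

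- **Case A: $v_k\to0$.** Fix any $\eta\in(0,1/32]$ with $\big(\frac{1-\eta}{1+4\eta}\big)^r\ge1-\varepsilon/2$. Put $T=\eta L$, $\tau=\varepsilon\eta$, $\ell=\lceil L-\varepsilon T\rceil$ and $h=\lfloor L+\varepsilon T\rfloor$.
- **Case B: $v_k\not\to0$, so that $K=1$.** Put $T=DL$, $\tau=1/4$, $\ell=\lceil\theta L\rceil$ and $h=L$. The constants $D\ge1/\varepsilon$ and $\theta\in(0,1/2)$ are chosen in the next lemma.

In both cases $T$, $\ell$ and $h$ have order $L$, and

$$
0\le h-\ell\le2\varepsilon T,\qquad\tau\ell\le\varepsilon T.\tag{5}
$$

**Lemma 5.3.** *In Case A, and in Case B for suitable $D$ and $\theta$, all large $n$ satisfy*

$$
u_h\le e^{\lambda T}\qquad\text{and}\qquad\kappa^\ell n_\ell\ge e^{cL}.
$$

*Proof.* Concavity gives $V(bx)\le bV(x)$ for $b\ge1$. By induction $u_j\le\lambda^{-j}n_j$, so $u_L\le2\lambda^{-L}$.

In Case B, the first bound follows by taking $D$ large. Since $n_{L-1}>2$, inequality (2) gives $n_\ell\ge v_2^{-(L-1-\ell)}$. The second bound follows by taking $\theta$ so small that $\kappa^\theta v_2^{-(1-\theta)}>1$.

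In Case A, choose $B$ so large that $\kappa B^{\varepsilon\eta}>1$ and $(\lambda B)^{\varepsilon\eta}>1/\lambda$. Since $V(x)/x\to0$, there is an $x_B$ with $V(x)\le x/B$ for $x\ge x_B$. Then $u_{j+1}\le\max(u_j,x_B)/(\lambda B)$, and so

$$
u_h\le\max\big(x_B,\ 2\lambda^{-L}(\lambda B)^{-(h-L)}\big)=x_B
$$

for large $n$. This gives the first bound. By (2), there is a constant $J$ such that $n_j\ge x_B$ whenever $j\le L-J$. Hence $n_\ell\ge B^{L-J-\ell}\ge B^{\varepsilon\eta L-J-1}$. As $\kappa^\ell\ge\kappa^L$, the second bound follows. ∎

### 5.2 Lock-In

An event is called *very likely* if it fails with probability at most $Ce^{-cL}$. From now on $n$ is large.

**Lemma 5.4.** *It is very likely that*

$$
M_1(T)\le h+2T,\qquad M_K(T)\ge T+\ell/2,\tag{6}
$$

*and*

$$
M_k(T)\ge\max\big(M_{k+1}(T),h\big)+\delta T/2\qquad(1\le k\le K).\tag{7}
$$

*Proof.* We estimate the sums $S_k=M_1+\dots+M_k$ from both sides. This avoids following the identities of the leaders.

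*Upper bound.* Let $t_i$ be the time at which product $i$ reaches $h$ purchases. Apply Lemma 4.1 from time $t_i$ with $x=\varepsilon T$. On $\{t_i\le T\}$, the inequality

$$
d_i(T)\le h+W_i(T)+2\varepsilon T
$$

fails with conditional probability at most $e^{-\varepsilon^2T}$. On $\{t_i>T\}$ it holds trivially. By Lemmas 5.1 and 5.3, it fails for some product with probability at most

$$
\mathbb EN_h(T)\,e^{-\varepsilon^2T}\le e^{-2\lambda T}.
$$

Any $k$ products have total exposure at most $V(k)T$. So it is very likely that

$$
S_k(T)\le kh+V(k)T+2k\varepsilon T\qquad(0\le k\le K+1).\tag{8}
$$

In particular, $M_1(T)\le h+2T$.

*Lower bound.* Put $T_0=\tau\ell$. By Lemmas 5.2 and 5.3, it is very likely that $M_K(T_0)\ge\ell$ or $M_1(T_0)>3\ell$. In Case A the second alternative is excluded by (8), because $h+2T\le3\ell$. In Case B it implies the first, because $K=1$. So the event $\{M_K(T_0)\ge\ell\}$ is very likely, and we work on it.

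Let $\zeta$ be the first time $t\ge T_0$ at which $M_K(t)\le t+\ell/2$ or $M_1(t)>h+2T$. Put $\varepsilon'=\min(\varepsilon,\ell/(16T))$. This number is bounded away from zero, and it equals $\varepsilon$ in Case A.

Between $T_0$ and $\zeta$, consider a product $i$ in one of the first $K$ positions. The conditional law of its quality dominates $\mu_{\ell/2}$ by Lemma 4.2, so its mean is $1-o(1)$. The factor $((a_i+d_i)/(1+M_1))^r$ is at least $1-\varepsilon/2$ in Case A, by the choice of $\eta$. In Case B it is $1-o(1)$, since $d_i=M_1\ge\ell$.

Purchases in position $k\le K$ therefore have $\mathcal F$-intensity between $v_k-\varepsilon'$ and $1$ during this period. Let $X_k(t)$ count them from time $T_0$. By Lemma 4.1 with parameter $\varepsilon'$ and $x=\varepsilon'T$, it is very likely that

$$
X_k(t)\ge v_k(t-T_0)-3\varepsilon'T\qquad\big(k\le K,\ T_0\le t\le\min(\zeta,T)\big).\tag{9}
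$$

On these events $\zeta>T$. Indeed, (8) rules out stopping because of $M_1$. In Case A we have $M_K(t)\ge\ell>T+\ell/2$. In Case B, for $T_0\le t\le\min(\zeta,T)$, inequality (9) gives

$$
M_1(t)\ge\ell+t-\frac{\ell}{4}-\frac{3\ell}{16}>t+\frac\ell2.
$$

This proves (6).

Every purchase in one of the first $k$ positions increases $S_k$ by one. So (5) and (9) give

$$
S_k(T)\ge k\ell+V(k)(T-T_0)-3k\varepsilon T\ge kh+V(k)T-6k\varepsilon T\qquad(k\le K).\tag{10}
$$

Combining (8) and (10), at time $T$ we have

$$
\begin{aligned}
M_k-M_{k+1}&=2S_k-S_{k-1}-S_{k+1}\ge(v_k-v_{k+1}-16k\varepsilon)T,\\
M_k-h&=S_k-S_{k-1}-h\ge(v_k-8k\varepsilon)T.
\end{aligned}
$$

Both right-hand sides are at least $\delta T/2$. ∎

The leads in (7) have order $L$, which is generally too small for a union bound over $n$ challengers. We count a challenger only from the moment it reaches level $h$.

**Lemma 5.5.** *It is very likely that the first $K$ positions never change after time $T$.*

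*Proof.* Let $\mathcal A\in\mathcal G_T$ be the event that (6) and (7) hold and that the first $K$ products at time $T$ have quality at least $1-\varepsilon$. By Lemmas 4.2, 4.3 and 5.4, it is very likely.

On $\mathcal A$, the first $K$ positions cannot change before there is a tie $M_k=M_{k+1}$ with $k\le K$. Let $\mathcal B_k$ be the event that $\mathcal A$ holds and that the first such tie after $T$ occurs at index $k$. It suffices to bound $\mathbb P(\mathcal B_k)$ for each $k\le K$.

This event depends only on $\mathcal G_T$ and the later sequence of purchases. We may therefore compute its probability using the clock

$$
Z=\big(1+\max(M_k,h)\big)^r
$$

after time $T$. There is no explosion: the intensities are bounded when $k=1$, and they grow at most linearly when $k>1$, since then $r\le1$. We have $w_i\le v_{\sigma(i)}$ whenever $d_i<h$ or $\sigma(i)\ge k$. In particular, Lemma 5.1 still applies.

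Work on $\mathcal A$, in the filtration $(\mathcal G_t)$, from time $T$ up to and including the first tie. The product in position $k$ has intensity between $v_k-2\varepsilon$ and $1$. By Lemma 4.1, except with probability $e^{-\varepsilon^2T}$,

$$
M_k(t)\ge M_k(T)+(v_k-3\varepsilon)(t-T)-\varepsilon T\tag{11}
$$

throughout this period.

Each product $i$ behind it has intensity at most $v_{k+1}$. Put $s_i=\max(T,t_i)$ and $H=\max(M_{k+1}(T),h)$, so that $d_i\le H$ up to time $s_i$. Apply Lemma 4.1 from time $s_i$ with $x=\varepsilon s_i$. Except with conditional probability $e^{-\varepsilon^2s_i}$,

$$
d_i(t)\le H+v_{k+1}(t-T)+\varepsilon t\tag{12}
$$

throughout the period. The probability that (12) fails for some $i$ is at most

$$
\mathbb E\sum_ie^{-\varepsilon^2s_i}=\int_T^\infty\varepsilon^2e^{-\varepsilon^2t}\,\mathbb EN_h(t)\,dt\le\tfrac43e^{-2\lambda T},
$$

by Lemmas 5.1 and 5.3 and $\varepsilon^2=4\lambda$. When (7), (11) and (12) hold,

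$$
M_k(t)-d_i(t)\ge(\delta/2-2\varepsilon)T+(\delta-4\varepsilon)(t-T)>0,
$$

so no tie occurs at index $k$. Hence $\mathbb P(\mathcal B_k)\le Ce^{-cL}$. ∎

**Theorem 5.6.** *Let $K$ be admissible, and let $\mathcal T_K$ be the set of products that end in the first $K$ positions.*

1. *With probability at least $1-Ce^{-cL}$, these positions never change after the first $CL\,V(n)$ purchases.*
2. *Every forecast $\psi$ satisfies $\mathbb E\sum_{i\in\mathcal T_K}\psi_i\le Ce^{-cL}$.*

*In particular, the probability that the best product ends in $\mathcal T_K$ tends to zero.*

*Proof.* The number of purchases up to time $T$ is dominated by a Poisson variable of mean $TV(n)$. It is very likely at most $2TV(n)$, so item 1 follows from Lemma 5.5.

By Lemmas 5.4 and 5.5, it is very likely that every $i\in\mathcal T_K$ has $d_i(T)\ge T+\ell/2$. Condition on all the qualities and apply Lemma 4.1 with parameter $\varepsilon'$ and $x=\ell/4$. Each given product has $d_i(T)\ge T+\ell/2$ with conditional probability at most $e^{-\varepsilon'\ell/4}$. The forecast can be taken conditionally independent of the continuous-time process, so

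$$
\mathbb E\sum_i\psi_i\mathbf 1\{d_i(T)\ge T+\ell/2\}\le e^{-\varepsilon'\ell/4}.
$$

This proves item 2. For the last claim, let $\psi$ be the point mass on the best product. ∎

### 5.3 The Quality of the Winner

**Theorem 5.7.** *For every $r\ge0$ and all large $n$,*

$$
\frac cL\le\mathbb E[1-Q_1]\le\frac CL.
$$

*If moreover $v_k\to0$ and $K$ is admissible, then*

$$
\big(L(1-Q_1),\dots,L(1-Q_K)\big)\ \longrightarrow\ (G_1,\dots,G_K)
$$

*in law, where the $G_k$ are independent Gamma variables with shape $\beta$ and scale $1$. In that case $\mathbb E[1-Q_k]\sim\beta/L$ for each $k\le K$.*

*Proof.* Let $\widetilde Q_k$ be the quality of the product in position $k$ at time $T$. By Lemma 5.5, we have $\widetilde Q_k=Q_k$ for all $k\le K$, except with probability $Ce^{-cL}=o(1/L)$.

The event in Lemma 5.4 and the ranking at time $T$ are $\mathcal F_T$-measurable. On that event, Lemma 4.2 shows that $\widetilde Q_1,\dots,\widetilde Q_K$ are conditionally independent, with laws stochastically between $\mu_{M_K(T)-T}$ and $\mu_{h+2T}$. By (6), both indices lie in $[cL,CL]$. Lemma 4.3 now gives the first claim.

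In Case A, (7) gives $M_K(T)\ge h\ge L$. The conditional laws therefore lie between $\mu_{(1-\eta)L}$ and $\mu_{(1+3\eta)L}$. By Lemma 4.3, for $x_1,\dots,x_K\ge0$, every limit point of

$$
\mathbb P\big(L(1-Q_k)\le x_k\text{ for all }k\le K\big)
$$

lies between $\prod_k\mathbb P(G_k\le(1-\eta)x_k)$ and $\prod_k\mathbb P(G_k\le(1+3\eta)x_k)$. Likewise, every limit point of $L\,\mathbb E[1-Q_k]$ lies between $\beta/(1+3\eta)$ and $\beta/(1-\eta)$. The variables $Q_k$ do not depend on $\eta$, so letting $\eta\downarrow0$ completes the proof. ∎

**Remark 5.8.** For uniform qualities the limit is exponential, as it is for the best of $L$ independent products. Enlarging the catalogue changes $L$ very little. For $v_k=k^{-1/2}$, the depth is $8$ when $n=10^6$ and $9$ when $n=10^{12}$.

## 6 Market Predictability

In this section $v_k=k^{-\alpha}$ with $0<\alpha\le1$. Far down the list, neighbouring positions have almost the same visibility. The difference is too small to keep a worse product ahead across one of the larger gaps in a random sample of qualities. This forces most of the final ranking to be nearly correct.

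**Theorem 6.1.** *Let $0\le r\le1$, and let $\sigma$ be the final popularity ranking. Then*

$$
\frac1{n^2}\sum_{i=1}^n|\sigma(i)-\sigma^*(i)|\longrightarrow0\quad\text{in probability}.
$$

*In particular, Spearman's rank correlation between $\sigma$ and $\sigma^*$ tends to one.*

*Proof.* Fix an integer $J$ and partition $(0,1]$ into $J$ intervals of $\mu$-measure $1/J$. Each has positive length. We first show that, with probability tending to one, each contains a subinterval of length $J/n$ in which no quality lies.

An interval $I$ contains $\lfloor n|I|/J\rfloor$ disjoint cells of length $J/n$. At least half of them have measure at most $C/n$, and each of those is empty with probability bounded away from zero. Emptiness of two disjoint cells is negatively correlated, since $(1-p-p')^n\le(1-p)^n(1-p')^n$. By Chebyshev's inequality, some cell is empty with probability $1-O(1/n)$.

Choose one empty cell in each of the $J$ intervals. These cells separate the products into classes ordered by quality. Each class lies within two consecutive intervals. So, with probability tending to one, each class has at most $3n/J$ members.

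For $k>n/J$, Lemma 3.1 gives

$$
Q_{k+1}\le Q_k(1+1/k)^\alpha\le Q_k+1/k<Q_k+J/n.
$$

Beyond position $n/J$, therefore, a step down the list never leads to a better class.

Take a product $i$ with $\sigma(i)>n/J$, and let $b$ be the number of products in better classes. All of them precede $i$. Any other product that precedes $i$ is in the class of $i$ or in the first $n/J$ positions. Hence

$$
b<\sigma(i)\le b+4n/J,\qquad b<\sigma^*(i)\le b+3n/J,
$$

and $|\sigma(i)-\sigma^*(i)|\le4n/J$. There are at most $n/J$ other products. The quantity in the statement is thus at most $5/J$ with probability tending to one, and $J$ is arbitrary. ∎

Most positions are thus determined by quality, while the first positions cannot be forecast. Which fact governs the market shares depends on where the sales go.

**Theorem 6.2.** *Let $v_k=k^{-\alpha}$ with $0<\alpha\le1$, and let $r\ge0$. As $n\to\infty$:*

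1. *if $r+\alpha<1$, then $\mathbb E\|\phi-\phi^*\|_1\to0$;*
2. *if $r+\alpha>1$, then $\mathbb E\|\phi-\psi\|_1\to2$, uniformly over all forecasts $\psi$.*

*Consequently, the limiting shares $\phi$ and $\phi'$ of two independent copies of the market with the same qualities satisfy*

$$
\frac12\,\mathbb E\|\phi-\phi'\|_1\longrightarrow\begin{cases}0&\text{if }r+\alpha<1,\\1&\text{if }r+\alpha>1.\end{cases}
$$

*Proof.* Suppose $r+\alpha<1$, so that $\alpha\gamma<1$. Put $x_i=(\sigma(i)/n)^{-\alpha\gamma}$ and $x_i^*=(\sigma^*(i)/n)^{-\alpha\gamma}$. Let $I$ be an independent, uniformly chosen product.

Both $\sigma(I)/n$ and $\sigma^*(I)/n$ are uniform on $\{1/n,\dots,1\}$, and their difference tends to zero in probability by Theorem 6.1. Hence $x_I-x_I^*\to0$ in probability. The $p$-th moments of $x_I$ and $x_I^*$ are bounded for any fixed $1<p<1/(\alpha\gamma)$, so

$$
\mathbb E\,\frac1n\sum_i|x_i-x_i^*|\longrightarrow0.\tag{13}
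$$

The vectors $\phi$ and $\phi^*$ are the normalisations of $(q_i^\gamma x_i)_i$ and $(q_i^\gamma x_i^*)_i$. Since $x_i^*\ge1$ and $q_i\le1$,

$$
\|\phi-\phi^*\|_1\le\frac{2\sum_i|x_i-x_i^*|}{\sum_iq_i^\gamma}.
$$

By (13) and the law of large numbers, this tends to zero in probability. The left side is at most $2$, which proves item 1.

Now suppose $r+\alpha>1$. For every admissible $K$,

$$
1-\tfrac12\|\phi-\psi\|_1=\sum_i\min(\phi_i,\psi_i)\le\sum_{i\in\mathcal T_K}\psi_i+\sum_{i\notin\mathcal T_K}\phi_i.
$$

By Theorem 5.6, the first sum on the right tends to zero in expectation, uniformly in $\psi$. If $r\ge1$, take $K=1$; the second sum vanishes by Lemma 3.1. If $r<1$, every $K$ is admissible, and the second sum is at most

$$
\min\Big(1,\ Q_1^{-\gamma}\sum_{k>K}k^{-\alpha\gamma}\Big).
$$

Here $\alpha\gamma>1$, and $Q_1\to1$ in probability by Theorem 5.7. Letting $n\to\infty$ and then $K\to\infty$ proves item 2.

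The last assertion follows from item 1 and the triangle inequality, and from item 2 with $\psi=\phi'$. ∎

**Remark 6.3.** The unpredictability index used in [14, 15] is an empirical average of $\|\phi-\phi'\|_1/n$. Theorem 6.2 says that its expectation is $o(1/n)$ below the threshold. Above the threshold it is asymptotic to $2/n$, the largest possible value.

## 7 Consequences for Market Efficiency

The *efficiency* of a ranking is the limiting probability that a customer makes a purchase. Write $\mathcal E$ for the efficiency of the popularity ranking and $\mathcal E^*$ for that of the quality ranking. The threshold also governs their comparison, which [14] made by simulation.

**Corollary 7.1.** *Let $v_k=k^{-\alpha}$ with $0<\alpha\le1$, and let $0\le r\le1$.*

1. *If $r+\alpha<1$, then $\mathcal E-\mathcal E^*\to0$ in probability.*
2. *If $r+\alpha>1$, then $n^c(1-\mathcal E^*)\to0$ in probability for some $c>0$, whereas $L(1-\mathcal E)$ is bounded away from zero in probability. In particular, $\mathbb P(\mathcal E^*>\mathcal E)\to1$.*
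3. *If $r=1$, then $\mathbb E[1-\mathcal E]\sim\beta/L$.*

*Proof.* If $r=1$, then $\mathcal E=Q_1$ and $\mathcal E^*=\max_iq_i$. The shortfall $1-\max_iq_i$ is $O(n^{-1/\beta})$ in probability, so the claims follow from Theorem 5.7.

If $r<1$, the limiting trial probabilities are proportional to $v_{\sigma(i)}^\gamma q_i^{\gamma-1}$. With $x_i=(\sigma(i)/n)^{-\alpha\gamma}$,

$$
\mathcal E=\frac{\sum_iq_i^\gamma x_i}{\sum_iq_i^{\gamma-1}x_i},\qquad1-\mathcal E=\frac{\sum_kk^{-\alpha\gamma}Q_k^{\gamma-1}(1-Q_k)}{\sum_kk^{-\alpha\gamma}Q_k^{\gamma-1}}.
$$

The same formulas hold for $\mathcal E^*$ with the products sorted by quality. Item 1 follows from (13) and the law of large numbers.

If $\alpha\gamma>1$, then $1-\mathcal E\ge cQ_1^{\gamma-1}(1-Q_1)$, and Theorem 5.7 applies. Under the quality ranking, the first $\lfloor\sqrt n\rfloor$ products have shortfall $O(n^{-1/(2\beta)})$ in probability. The others contribute $O(n^{(1-\alpha\gamma)/2})$ to the numerator, and the denominator is at least $(\max_iq_i)^{\gamma-1}$, which tends to $1$. This proves item 2. ∎

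## 8 Discussion and Conclusion

With a static ranking, every sublinear signal makes the market predictable [14]. With the popularity ranking and visibilities $k^{-\alpha}$, $0<\alpha\le1$, the threshold in a large market moves from $r=1$ to $r=1-\alpha$. Below it, knowing the qualities and ranking by them gives asymptotically no long-run advantage over counting sales. Above it, knowing the qualities does not help to identify the products that will take the market. For $r\le1$ the rank correlation tends to one on both sides, so this statistic cannot detect the transition.

When the visibilities tend to zero, the quality of the winner is determined to first order by the layout of the list and the quality distribution. Weakening the social signal spreads sales more widely, but it leaves the limit law of Theorem 5.7 unchanged. No fixed visibility sequence satisfying the assumptions of Section 3 brings the expected shortfall below order $1/\log n$.

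These results are asymptotic. Because $L$ grows so slowly, the limit laws need not be numerically accurate at realistic catalogue sizes. Theorem 6.1 also gives no bound on the number of customers needed to sort the catalogue.

Several questions remain open. The critical line $r+\alpha=1$ is not covered; there, sales spread over all logarithmic scales of rank, and one must understand the occupants of the positions $n^x$ for $0<x<1$. The exact constant in Theorem 5.7 is not determined when the visibilities stay bounded below. Finally, the proofs assume that appeals carry no information about quality, and it would be useful to know how far an informative initial ranking improves the winner.

## References

[1] A. Abeliuk, G. Berbeglia, M. Cebrian, and P. Van Hentenryck. The benefits of social influence in optimized cultural markets. *PLoS ONE*, 10(4), 2015.

[2] P. P. Analytis, A. Gelastopoulos, and H. Stojic. Ranking-based rich-get-richer processes. arXiv:1910.01066.

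[3] K. B. Athreya and S. Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Annals of Mathematical Statistics*, 39:1801–1817, 1968.

[4] Y. Azar, A. Z. Broder, A. R. Karlin, and E. Upfal. Balanced allocations. *SIAM Journal on Computing*, 29(1):180–200, 1999.

[5] A. Ban and N. Linial. Market share indicates quality. arXiv:1407.3641.

[6] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[7] G. L. Ciampaglia, A. Nematzadeh, F. Menczer, and A. Flammini. How algorithmic popularity bias hinders or promotes quality. *Scientific Reports*, 8, 2018. arXiv:1707.00574.

[8] B. Davis. Reinforced random walk. *Probability Theory and Related Fields*, 84:203–229, 1990.

[9] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II, second edition. Wiley, 1971.

[10] S. Fortunato, A. Flammini, and F. Menczer. Scale-free network growth by ranking. *Physical Review Letters*, 96(21):218701, 2006.

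[11] R. Gaeta, M. Garetto, G. Ruffo, and A. Flammini. Reconciling the quality vs popularity dichotomy in online cultural markets. *ACM Transactions on Information Systems*, 2022. arXiv:2204.13536.

[12] T. Iyer. Fixation of leadership in non-Markovian growth processes. arXiv:2408.11516.

[13] C. Krumme, M. Cebrian, G. Pickard, and S. Pentland. Quantifying social influence in an online cultural market. *PLoS ONE*, 7(5), 2012.

[14] F. Maldonado, P. Van Hentenryck, G. Berbeglia, and F. Berbeglia. Popularity signals in trial-offer markets with social influence and position bias. *European Journal of Operational Research*, 266(2):775–793, 2018. arXiv:1512.07251.

[15] M. J. Salganik, P. S. Dodds, and D. J. Watts. Experimental study of inequality and unpredictability in an artificial cultural market. *Science*, 311(5762):854–856, 2006.

[16] A. van de Rijt. Self-correcting dynamics in social influence processes. *American Journal of Sociology*, 124(5):1468–1495, 2019.

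[17] P. Van Hentenryck, A. Abeliuk, F. Berbeglia, F. Maldonado, and G. Berbeglia. Aligning popularity and quality in online cultural markets. In *Proceedings of ICWSM*, 2016.

[18] H. Zhu, Y. K. Cheung, and L. Xie. Stability and efficiency of personalised cultural markets. arXiv:2302.06226.

[19] H. Zhu, Y. K. Cheung, and L. Xie. Dynamics in two-sided attention markets: objective, optimization, and control. arXiv:2509.01970.

## Appendix: Proofs

**Proof of Lemma 3.1.** Since $\mu$ has no atoms, almost surely $q_iv_k\ne q_jv_{k'}$ for all $i\ne j$ and all $k,k'\le n$. Condition on such qualities.

Fix $i,j$ with $q_i>q_j$. When $d_i>d_j$, product $i$ is at least as visible as $j$ and $a_i+d_i>a_j+d_j$, so $p_i/p_j\ge q_i/q_j$. Hence $(q_j/q_i)^{d_i-d_j}$ is a supermartingale until the next tie. After a tie is broken in favour of $i$, the two counts never meet again with probability at least $1-q_j/q_i$.

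At a tie, $p_i/p_j\ge v_na^r$. Each purchase that breaks a tie between $i$ and $j$ is therefore the last such purchase with conditional probability bounded below. Almost surely there are finitely many. It follows that every product purchased infinitely often eventually keeps a fixed position.

Now use the clock $Z=1$. If $r\le1$, there is no explosion and all intensities are bounded below. Every product is purchased infinitely often, so the ranking is eventually constant. On the event that it equals $\sigma$ from the $m$-th purchase onward, the counts coincide from then on with independent pure birth processes of rates $q_iv_{\sigma(i)}(a_i+d)^r$. The strong law for their independent holding times gives

$$
\sum_{d<d_i(t)}(a_i+d)^{-r}\sim q_iv_{\sigma(i)}\,t\qquad(t\to\infty).
$$

There are countably many pairs $(m,\sigma)$, so this holds almost surely for the final ranking. For $r<1$ it gives $d_i(t)\sim((1-r)q_iv_{\sigma(i)}t)^\gamma$. For $r=1$ it gives $\log d_i(t)\sim q_iv_{\sigma(i)}t$, with distinct growth rates. Since $\sigma$ sorts the counts, all the claims for $r\le1$ follow.

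If $r>1$, suppose two products are purchased infinitely often and keep given positions from the $m$-th purchase onward. Their counts then coincide with two independent explosive birth processes, which must explode at the same time. Explosion times have continuous laws, so this has probability zero. A countable union shows that exactly one product is purchased infinitely often. ∎

**Proof of Lemma 4.3.** Put $\Lambda(g)=\int q^g\mu(dq)$. Since $\mu([e^{-x},1])\le Cx^\beta$ for all $x>0$, dominated convergence gives

$$
\Lambda(g)=\int_0^\infty e^{-y}\,\mu([e^{-y/g},1])\,dy\sim c_0\,\Gamma(\beta+1)\,g^{-\beta}.
$$

Under $\mu_g$, the variable $Y=-g\log q$ therefore satisfies

$$
\mathbb Ee^{zY}=\frac{\Lambda((1-z)g)}{\Lambda(g)}\longrightarrow(1-z)^{-\beta}\qquad(z<1).
$$

So $Y$ converges to the Gamma law, with all moments. The inequality $0\le Y-g(1-q)\le Y^2/(2g)$ gives the first two claims. If $q<1-\varepsilon$ then $Y>\varepsilon g$, and Markov's inequality with $z=1/2$ gives the last. ∎

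**The values of the depth.** By (2), a bounded number of iterations takes any bounded value to at most $2$. Only the behaviour of $V$ at large arguments matters.

- If $v_k\to v_\infty>0$, then $\log V(x)=\log x-\log(1/v_\infty)+o(1)$. Hence $L\sim\log n/\log(1/v_\infty)$.
- If $v_k=1/\log_2(k+1)$, then $y_j=\log n_j$ satisfies $y_{j+1}=y_j-\log y_j+O(1)$ while $y_j$ is large. Hence $L\sim\int_2^{\log n}dy/\log y\sim\log n/\log\log n$.
- If $v_k=k^{-\alpha}$ with $0<\alpha<1$, then $\log V(x)=(1-\alpha)\log x+O(1)$ for $x\ge1$. Hence $\log n_j=(1-\alpha)^j\log n+O(1)$ uniformly in $j$, which gives the stated value.
- If $v_k=1/k$, then $\log x\le V(x)\le1+\log x$ for $x\ge1$. Write $\log^{(j)}$ for the $j$-fold logarithm. By induction, $\log^{(j)}n\le n_j\le\log^{(j)}n+2$ as long as $\log^{(j-1)}n\ge2$. Hence $L=\log^*n+O(1)$.
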